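# The Gain Characteristics of the G+D Parameter Estimator: Sharp Excitation Bounds and Application to Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G+D estimator of Wang, Ortega, Bobtsov, Romero and Yi converges exponentially for every identifiable linear regression. Its rate is set by the scalar regressor $\Delta=\det(I-\Phi)$, where $\Phi$ is the fundamental matrix of a gradient algorithm. We determine, up to normalization and closure, *all* the ways in which $\Delta$ at a given time can depend on a scaling of the gradient gain. In continuous time, with $q$ parameters, gain-weighted Gramian $G>0$ and $E=\operatorname{tr}G$, this yields

$$\frac{1-e^{-E}}{E}\prod_{k=1}^{q-1}\Big(1+\frac{E^2}{4\pi^2k^2}\Big)^{-1}\le\frac{\det(I-\Phi)}{\det G}\le\frac{1-e^{-E}}{E},$$

where both constants are *best possible* for every $q$ and $E$. Discrete-time versions, and a lower bound valid at all later times, are also given. In continuous time with $q\ge2$, scaling up the gain increases $\Delta$ for every fixed identifiable regression *exactly* as long as $E$ does not exceed an explicit threshold, asymptotically about $2.695\,q$. Beyond it, $\Delta$ may have arbitrarily many local maxima. For arbitrary pointwise increases of the gain, the exact threshold is $E=2$.

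## I. Introduction

On-line estimation of $\theta\in\mathbb R^q$ from the linear regression equation (LRE) $y=\phi^\top\theta$ is possible when $\phi$ is only interval exciting (IE). A particularly simple scheme is the G+D estimator of [1]. It runs a gradient algorithm together with its fundamental matrix $\Phi$, and then applies the mixing step of dynamic regressor extension and mixing (DREM) [2]. The result is a set of scalar LREs with the common regressor $\Delta=\det(I_q-\Phi)$.

One of the main arguments of [1] for this scheme, compared with the D+G estimator of [3], is ease of tuning. In the reported simulations, convergence improves monotonically with the gradient gain $\gamma_g$. The analysis does not explain this behavior. It only provides a lower bound on $\Delta$, obtained by applying a norm estimate from [4] to each eigenvalue of $\Phi$.

The *norm* of $\Phi$ has been studied extensively. High gain can slow down a gradient algorithm [5], and the worst decay rate is known up to dimension-dependent constants [6]. For products of projections there are Meany's inequality [7], its extensions [8], and recent tight convergence bounds [9]. The G+D estimator, however, depends on the distance of the whole spectrum of $\Phi$ from the point $1$, which the norm does not determine. Results on the excitation of other DREM regressors, such as the least-squares scheme of [10], concern different matrices.

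This leaves two key problems which, to our knowledge, have not been considered.

**KP1** Which functions of the gain can occur as the G+D regressor?

**KP2** How much of the excitation of $\phi$ is guaranteed to reach $\Delta$, and when does a larger gain help?

Our contributions, in continuous time (CT) and discrete time (DT), are the following.

**C1** At a fixed time, the normalized dependence of $\Delta$ on a scaling of the gain is described by a sequence that satisfies explicit *interlacing inequalities*. Up to closure, there is no other restriction.

**C2** We compare $\Delta$ with the determinant of the weighted Gramian. The lower constant is sharp in CT and DT, and the upper one in CT. The extremal families consist of nearly collinear regressors.

**C3** We bound $\Delta$ from below after the excitation interval, whatever the later data. In CT the constant is optimal up to the factor $1-e^{-E}$.

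**C4** In CT, for $q\ge 2$ and regressors that do not depend on the gain, we find the exact range in which tuning is guaranteed to be monotonic. The gains in the tuning experiment of [1] lie in this range.

The tools are classical. Counting eigenvalues through the phases of a unitary matrix comes from matrix oscillation theory [11, Ch. 10]. The representation of $\Phi$ by a triangular operator belongs to the theory of Volterra operators [12]. Product formulas for monodromy determinants go back to Hill and Krein; see [13]. The converse of eigenvalue interlacing is due to Fan and Pall [14].

Section II fixes the setting and Section III solves KP1. Sections IV and V solve KP2. Examples and conclusions follow in Sections VI and VII, and two lemmata are proved in the Appendix.

**Notation.** CT signals are piecewise continuous. Given a horizon $T$, the symbol $\int$ denotes the integral over $[0,T]$ in CT and the sum over $j=0,\dots,T-1$ in DT. The compression of an operator $X$ to a subspace $W$, that is, its restriction followed by the orthogonal projection onto $W$, is $[X]_W$. The imaginary unit is $\mathrm i$.

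## II. The G+D Estimator and its Gain Characteristic

The fundamental matrix in [1, Proposition 2] satisfies $\Phi(0)=I_q$ and

$$\dot\Phi=-\gamma_g\phi\phi^\top\Phi\quad\text{(CT)},\qquad \Phi(j+1)=\Big(I_q-\frac{\phi\phi^\top}{\gamma_g+|\phi|^2}\Big)\Phi(j)\quad\text{(DT)},$$

where $\gamma_g>0$ may vary with time. With $\Delta:=\det(I_q-\Phi)$ and a second gain $\gamma>0$, the parameter error for the unperturbed LRE obeys

$$\dot{\tilde\theta}=-\gamma\Delta^2\tilde\theta\quad\text{(CT)},\qquad \tilde\theta(j+1)=\frac{\gamma}{\gamma+\Delta^2(j)}\tilde\theta(j)\quad\text{(DT)}.\tag{1}$$

Thus $\phi$ and $\gamma_g$ affect the transient only through $\Delta$.

Define the weighted regressor

$$\psi:=\sqrt{\gamma_g}\,\phi\quad\text{(CT)},\qquad \psi:=\frac{\phi}{\sqrt{\gamma_g+|\phi|^2/2}}\quad\text{(DT)},$$

and set

$$a:=|\psi|^2,\qquad G:=\int\psi\psi^\top,\qquad E:=\operatorname{tr}G=\int a .$$

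The regressor is IE on the horizon if and only if $G>0$. Otherwise $\Phi(T)$ fixes $\ker G$ and $\Delta(T)=0$. In DT we have $a<2$, but the proofs also cover $a=2$, which is the limiting case $\gamma_g=0$.

**Definition 1.** For $z\in\mathbb C$, let $\Phi_z(0)=I_q$ and

$$\dot\Phi_z=-z\psi\psi^\top\Phi_z\quad\text{(CT)},\qquad \Phi_z(j+1)=\Big(I_q-\frac{z\psi\psi^\top}{1+za/2}\Big)\Phi_z(j)\quad\text{(DT)}.$$

The *gain characteristic* is the function $z\mapsto\Delta_z:=\det(I_q-\Phi_z(T))$.

In both cases $\Delta_1=\Delta(T)$. In CT, a value $z>0$ corresponds to the gain $z\gamma_g$. In DT it corresponds to dividing $\gamma_g+|\phi|^2/2$ by $z$.

We also need two functions that depend only on the *profile* $a$, and not on the direction of $\phi$:

$$p(z):=e^{zE/2},\qquad \Theta(\omega):=E\omega\qquad\text{(CT)},$$

$$p(z):=\prod_j\Big(1+\frac{za(j)}2\Big),\qquad \Theta(\omega):=\sum_j2\arctan\frac{\omega a(j)}2\qquad\text{(DT)}.$$

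They satisfy

$$\det\Phi_z(T)=\frac{p(-z)}{p(z)},\qquad \det\Phi_{\mathrm i\omega}(T)=e^{-\mathrm i\Theta(\omega)}.\tag{2}$$

For real $\alpha>0$, put $\lambda_\alpha:=1/\omega$ if $\Theta(\omega)=2\pi\alpha$, and $\lambda_\alpha:=0$ if this equation has no solution. In CT, simply $\lambda_\alpha=E/(2\pi\alpha)$.

**Definition 2.** A non-increasing sequence $\mu=(\mu_k)_{k\ge1}$ is *admissible* if

$$\lambda_k\ge\mu_k\ge\lambda_{k+q-1},\qquad k\ge1,\tag{3}$$

and, in DT, $\mu_k=0$ whenever $2k>T-q$. For a square-summable sequence $\mu$ we write

$$F_\mu(z):=\frac1{p(z)}\prod_{k\ge1}(1+\mu_k^2z^2).$$

## III. Main Result: Description of All Gain Characteristics

**Proposition 1.** Let $q\ge1$.

(i) If $G>0$, there is an admissible $\mu$ such that

$$\Delta_z=z^q\det G\;F_\mu(z).\tag{4}$$

(ii) Fix a profile $a$ with $E>0$. In DT, assume $T\ge q$ and $a(j)>0$ for all $j$. For every admissible $\mu$ there is a sequence of regressors, with $|\psi|^2=a$ and $G>0$, along which

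$$\frac{\Delta_z}{z^q\det G}\to F_\mu(z)$$

locally uniformly on $\operatorname{Re}z>0$.

*Proof of (i).* For $v\in\mathbb C^q$ let $w:=\Phi_zv$, and define

$$u:=\psi^\top w\quad\text{(CT)},\qquad u(j):=\tfrac12\psi^\top(j)[w(j)+w(j+1)]=\frac{\psi^\top(j) w(j)}{1+za(j)/2}\quad\text{(DT)}.$$

The derivative of $w$ in CT, and its increment in DT, equal $-z\psi u$. Hence

$$v-w(T)=z\int\psi u,\qquad |v|^2-|w(T)|^2=2\operatorname{Re}z\int|u|^2.\tag{5}$$

If $u=0$, then $w\equiv v$ and $\psi^\top v=0$, so $Gv=0$. Therefore

$$\int|u|^2>0\quad\text{for all }v\ne0.\tag{6}$$

*Step 1: factorization.* Put $H(z):=p(z)\Delta_z$. In CT, $H$ is entire of exponential type, because $\|\Phi_z(T)\|\le e^{|z|E}$. In DT, each coefficient $z/(1+za(j)/2)$ enters $\Phi_z(T)$ through a matrix of rank at most one. Thus $\Delta_z$ is affine in each coefficient, and $H$ is a polynomial of degree at most $T$.

Since $\Phi_z(T)=I_q-zG+O(z^2)$, we have $H(z)=z^q(\det G+O(z))$. Moreover, $\Phi_{-z}^\top\Phi_z=I_q$, so

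$$\Delta_{-z}=\det\big(I_q-\Phi_z^{-1}(T)\big)=(-1)^q\frac{\Delta_z}{\det\Phi_z(T)}.$$

By (2), $H(z)/z^q$ is even.

By (5) and (6), $\|\Phi_z(T)\|<1$ for $\operatorname{Re}z>0$. Hence $H$ has no zeros there and, by parity, all its zeros are imaginary. Let $0<\omega_1\le\omega_2\le\cdots$ be the positive zeros of $\omega\mapsto\Delta_{\mathrm i\omega}$, with multiplicities. Put $\mu_k:=1/\omega_k$, padding with zeros if the list is finite.

As a function of $z^2$, the quotient $H(z)/z^q$ is entire of order at most $1/2$. Hadamard's factorization theorem therefore gives (4). In DT, the degree bound gives $\mu_k=0$ for $2k>T-q$.

*Step 2: location of the zeros.* For real $\omega$, the matrix $U(\omega):=\Phi_{\mathrm i\omega}(T)$ is unitary by (5). Variation of constants in CT, and the product rule in DT, give

$$U^*U'=-\mathrm iM,\qquad M:=\int\frac1\rho\,\Phi_{\mathrm i\omega}^*\psi\psi^\top\Phi_{\mathrm i\omega},$$

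where $\rho=1$ in CT and $\rho=1+\omega^2a^2/4$ in DT. Since $v^*Mv=\int|u|^2$, (6) shows that $M>0$.

An analytic matrix family that is normal on the real line has analytic eigenvalues and eigenprojections there [15, Theorem II.1.10]. We can thus write the eigenvalues of $U$ as $e^{-\mathrm i\vartheta_l(\omega)}$, $l=1,\dots,q$, with $\vartheta_l$ real analytic and $\vartheta_l(0)=0$. If $v_l$ is a corresponding smooth unit eigenvector, then $\vartheta_l'=v_l^*Mv_l>0$. By (2) and continuity, $\sum_l\vartheta_l=\Theta$.

Each factor of

$$\Delta_{\mathrm i\omega}=\prod_{l=1}^q\big(1-e^{-\mathrm i\vartheta_l(\omega)}\big)$$

consequently has only simple zeros. The number of zeros in $(0,\omega]$ is $n(\omega)=\sum_l\lfloor\vartheta_l(\omega)/2\pi\rfloor$, whence

$$\frac{\Theta(\omega)}{2\pi}-q<n(\omega)\le\frac{\Theta(\omega)}{2\pi}.$$

If $\mu_k>0$, the right inequality gives $\Theta(\omega_k)\ge2\pi k$, that is, $\mu_k\le\lambda_k$. If $\lambda_{k+q-1}>0$, the left one gives $n(1/\lambda_{k+q-1})\ge k$, that is, $\mu_k\ge\lambda_{k+q-1}$. The remaining cases of (3) are trivial. ∎

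For the scalar regressor $b:=\sqrt a$, condition (3) forces $\mu=\lambda:=(\lambda_k)_{k\ge1}$. Since (2) depends only on $a$, we obtain, for every $q$,

$$F_\lambda(z)=\frac{1-\det\Phi_z(T)}{zE}.\tag{7}$$

*Proof of (ii).* The case $q=1$ follows from (i), so let $q\ge2$ and $\operatorname{Re}z>0$.

*Step 1: an operator formula.* Work in the Hilbert space of scalar signals on the horizon. Define $Bv:=\psi^\top v$ and

$$(Lu)(t):=\psi^\top(t)\int_0^t\psi u\,ds\quad\text{(CT)},$$

$$(Lu)(j):=\psi^\top(j)\Big[\sum_{l<j}\psi(l)u(l)+\tfrac12\psi(j)u(j)\Big]\quad\text{(DT)}.$$

Then $B^*B=G$ and $L+L^*=BB^*\ge0$, so $I+zL$ is invertible. The signal $u$ of part (i) satisfies $u=Bv-zLu$. Hence (5) gives $I_q-\Phi_z(T)=zB^*(I+zL)^{-1}B$, and

$$\frac{\Delta_z}{z^q\det G}=\det\big[(I+zL)^{-1}\big]_{\operatorname{ran}B}.\tag{8}$$

*Step 2: nearly collinear regressors.* Let $V\subset b^\perp$ have a basis $bf_1,\dots,bf_{q-1}$, with the $f_k$ continuous in CT. Put

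$$\psi_\varepsilon:=\frac{b\,\operatorname{col}(1,\varepsilon f_1,\dots,\varepsilon f_{q-1})}{\sqrt{1+\varepsilon^2|f|^2}},\qquad\varepsilon>0.\tag{9}$$

This regressor has profile $a$ and linearly independent components, so $G>0$. As $\varepsilon\to0$, the subspace $\operatorname{ran}B$ tends to $\mathbb Rb\oplus V$. Also, $L$ tends in norm to the operator $L_0$ of the scalar regressor $b$. Thus (8) tends, locally uniformly, to $\det[X]_{\mathbb Rb\oplus V}$, where $X:=(I+zL_0)^{-1}$.

The operator $A:=[L_0]_{b^\perp}$ is skew-symmetric, because $L_0+L_0^*=bb^*$. By (8) for the scalar regressor, $[X]_{\mathbb Rb}=F_\lambda(z)\neq0$. The Schur complement of this entry in $X$ is the inverse of $[X^{-1}]_{b^\perp}=I+zA$. The limit therefore equals

$$F_\lambda(z)\det\big[(I+zA)^{-1}\big]_V.\tag{10}$$

If $V$ lies in a finite-dimensional $A$-invariant subspace $S$, Jacobi's identity for complementary minors turns (10) into

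$$F_\lambda(z)\,\frac{\det(I+z[A]_{S\ominus V})}{\det(I+z[A]_S)}.\tag{11}$$

*Step 3: choice of $V$ in DT.* Take $S=b^\perp$, of dimension $T-1$. Since $L_0$ is triangular, $\det(I+zL_0)=p(z)$. Cramer's rule gives $F_\lambda=\det(I+zA)/p$, so $\det(I+zA)=\prod_k(1+\lambda_k^2z^2)$. Lemma 1 of the Appendix, with $r=q-1$, provides $V$ for which (11) equals $F_\mu$.

*Step 4: choice of $V$ in CT.* Put $\eta(t):=\int_0^ta\,ds$ and

$$c_k:=b\cos\frac{2\pi k\eta}{E},\qquad d_k:=b\sin\frac{2\pi k\eta}{E},\qquad k\ge1.$$

These signals are orthogonal to each other and to $b$. Direct integration gives

$$Ac_k=\lambda_kd_k,\qquad Ad_k=-\lambda_kc_k.\tag{12}$$

For $n\ge q$, let $S$ be spanned by the first $n$ pairs. Apply Lemma 1, with $r=q-1$, to the sequences $(\lambda_1,\dots,\lambda_n,0,\dots)$ and $(\mu_1,\dots,\mu_{n-q+1},0,\dots)$. For the resulting $V$, (11) equals

$$F_\lambda(z)\,\frac{\prod_{k\le n-q+1}(1+\mu_k^2z^2)}{\prod_{k\le n}(1+\lambda_k^2z^2)}.$$

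This tends locally uniformly to $F_\mu$ as $n\to\infty$. A diagonal choice of $\varepsilon$ completes the proof. ∎

**Remark 1.** In CT the extreme sequence $\mu_k=\lambda_{k+q-1}$ has an explicit realization. Take $f_k=\cos(2\pi k\eta/E)$ in (9). By (12), the limit (10) is $F_\lambda(z)\prod_{k<q}(1+\lambda_k^2z^2)^{-1}$.

## IV. Sharp Bounds on the Scalar Regressor

### A. At the end of the excitation interval

**Proposition 2.** If $G>0$, then

$$\frac{1-\det\Phi(T)}{E}\prod_{k=1}^{q-1}\frac1{1+\lambda_k^2}\;\le\;\frac{\Delta(T)}{\det G}\;\le\;\frac{1-\det\Phi(T)}{E}.\tag{13}$$

For every profile as in Proposition 1(ii), the left side is the infimum of $\Delta(T)/\det G$ over the regressors with that profile and $G>0$. In CT, the right side is the supremum.

*Proof.* By (4),

$$\frac{\Delta(T)}{\det G}=F_\lambda(1)\prod_{k\ge1}\frac{1+\mu_k^2}{1+\lambda_k^2}.$$

Inserting (7) and the two bounds in (3) gives (13).

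Sharpness follows from Proposition 1(ii), once the extreme sequences are seen to be admissible. In CT both are. In DT, $\Theta<\pi T$ implies $\lambda_k=0$ for $2k\ge T$. Hence $\mu_k=\lambda_{k+q-1}$ vanishes for $2k>T-q$, as required. ∎

In CT, $\det\Phi(T)=e^{-E}$, and (13) is the inequality in the abstract.

### B. After the excitation interval

**Proposition 3.** Let $G>0$, and put $\kappa:=E^{-1}\prod_{k=1}^{q-1}(1+\lambda_{k/2}^2)^{-1}$. Then

$$\det\big(I_q-\Phi^\top(T)\Phi(T)\big)\ge2^{q-1}\big(1-[\det\Phi(T)]^2\big)\,\kappa\det G.\tag{14}$$

Whatever the regressor and gain after time $T$,

$$\Delta(\tau)\ge\big(1-\det\Phi(T)\big)\,\kappa\det G,\qquad\tau\ge T.\tag{15}$$

In CT, for $q\ge2$ and any given profile on $[0,T]$ with $E>0$, the best constant $c$ in the inequality $\inf_{\tau\ge T}\Delta(\tau)\ge c\det G$ satisfies $(1-e^{-E})\kappa\le c\le\kappa$.

*Proof.* Follow $\psi$ by its time reversal. The resulting regressor has fundamental matrix $\Phi^\top(T)\Phi(T)$, Gramian $2G$ and phase function $2\Theta$. Its $k$-th constant $\lambda_k$ is thus the original $\lambda_{k/2}$, and the lower bound in (13) becomes (14).

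Let $1>\sigma_1\ge\dots\ge\sigma_q$ be the singular values of $\Phi(T)$. For $\tau\ge T$ we have $\Phi(\tau)=C\Phi(T)$ with $\|C\|\le1$, so the singular values of $\Phi(\tau)$ are at most the $\sigma_l$. By Weyl's inequalities [16], its eigenvalues $\zeta_l$ satisfy $\sum_l|\zeta_l|^n\le\sum_l\sigma_l^n$ for all $n\ge1$. Expanding $-\log(1-x)$ in powers of $x$ gives

$$\Delta(\tau)\ge\prod_l(1-|\zeta_l|)\ge\prod_l(1-\sigma_l)=\frac{\det(I_q-\Phi^\top(T)\Phi(T))}{\prod_l(1+\sigma_l)}.$$

Repeated use of $(1+x)(1+x')\le2(1+xx')$ on $[0,1]^2$ bounds the denominator by $2^{q-1}(1+\det\Phi(T))$. Together with (14), this proves (15).

For the last claim, use (9) with $f_k=\cos(\pi k\eta/E)$. Followed by its reversal, this is the family of Remark 1 on the doubled horizon. The ratio of the two sides of (14) thus tends to one as $\varepsilon\to0$. Since $\Phi(T)\to\operatorname{diag}(e^{-E},1,\dots,1)$, it follows that

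$$\frac1{\det G}\prod_{l<q}(1-\sigma_l)\to\kappa.$$

Fix $\varepsilon$, and take the polar decomposition $\Phi(T)=RP$ with $R\in SO(q)$. Let $v$ be a unit eigenvector of $P$ for $\sigma_q$, and put $h:=Rv$. By Lemma 2, the later regressor can make $C$ arbitrarily close to $R^\top(I_q-hh^\top)$. Then $\Phi(\tau)$ approaches $(I_q-vv^\top)P$, and $\Delta(\tau)$ approaches $\prod_{l<q}(1-\sigma_l)$. Hence $c\le\kappa$. ∎

**Remark 2.** Through (1), the bound (15) is an explicit convergence rate. For a fixed CT regressor and a large constant gain, it is of order $\gamma_g^{1-q}$. The bound of [1, Lemma 3] is of order $\gamma_g^{-q}$, and it involves the $q$-th power of the smallest eigenvalue of the Gramian in place of the determinant.

**Remark 3.** For $\gamma_g=0$ in DT, $\Phi(T)$ is a product of projections $I_q-h_jh_j^\top$ with unit vectors $h_j$. For $T\ge q$, (14) reads

$$\det\big(I_q-\Phi^\top(T)\Phi(T)\big)\ge\frac{4^{q-1}}{T}\prod_{k=1}^{q-1}\sin^2\Big(\frac{\pi k}{2T}\Big)\det\Big(\sum_jh_jh_j^\top\Big).$$

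For $T=q$ the constant equals one. Since the left side is at most $1-\|\Phi(T)\|^2$, this case recovers Meany's inequality [7].

## V. Application to the Tuning of the CT Estimator

Throughout this section time is continuous, $q\ge2$, and $\phi$ is held fixed while the gain changes.

### A. Scaling the gain

The function

$$s_q(x):=q-1+\frac{x}{e^x-1}-\sum_{k=1}^{q-1}\frac{2x^2}{x^2+4\pi^2k^2},\qquad x>0,$$

decreases strictly from $q$ to $1-q$. Let $x_q$ be its unique zero. Numerically,

$$x_2\approx6.35,\qquad x_3\approx8.89,\qquad x_4\approx11.53.$$

A Riemann sum shows that $s_q(2\pi q/\nu)/q\to1-2\arctan(\nu)/\nu$ for each $\nu>0$. Hence $x_q/q\to2\pi/\nu_*\approx2.695$, where $\nu_*>0$ solves $\nu=2\arctan\nu$.

**Proposition 4.**

(i) If $G>0$, then $\Delta_z$ is strictly increasing for $0<zE\le x_q$.

(ii) For every $x>x_q$ there is a regressor with $G>0$, $E=x$ and $\partial_z\Delta_z<0$ at $z=1$.

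(iii) For every integer $n\ge1$ and every $K>1$ there are a regressor with $G>0$ and numbers $0<z_0<\dots<z_{2n}$ such that

$$\Delta_{z_m}>K\max\{\Delta_{z_{m-1}},\Delta_{z_{m+1}}\}\quad\text{for all odd }m.$$

*Proof.* Let $g(x):=2x^2/(1+x^2)$, which is increasing for $x\ge0$. From (4), (7) and (3),

$$z\,\partial_z\log\Delta_z=q-1+\frac{zE}{e^{zE}-1}+\sum_{k\ge1}\big[g(\mu_kz)-g(\lambda_kz)\big]\ge s_q(zE).$$

This proves (i). Equality holds for $\mu_k=\lambda_{k+q-1}$. Locally uniform convergence of holomorphic functions implies convergence of their derivatives, so Proposition 1(ii) gives (ii).

For (iii), take $E=2\pi$, so that $\lambda_k=1/k$. Put $r:=q-1$ and let $N$ be a large integer. For $l=1,\dots,2n$, consider the disjoint blocks $\lambda_{N^l+1},\dots,\lambda_{N^l+r}$. Form $\mu$ from $\lambda$ by deleting the blocks with odd $l$, duplicating those with even $l$, and sorting.

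Above any positive level, the number of terms of $\mu$ falls short of that of $\lambda$ by an integer between $0$ and $r$. Hence $\mu$ is admissible, and

$$z^qF_\mu(z)=\frac{1-e^{-2\pi z}}{2\pi}\,z^r\prod_{l=1}^{2n}\prod_{j=1}^r\Big(1+\frac{z^2}{(N^l+j)^2}\Big)^{(-1)^l}.$$

At $z_m:=N^m$, this is comparable to $N^{r\chi_m}$, with constants independent of $N$, where

$$\chi_m=m+2\sum_{1\le l<m}(-1)^l(m-l)=\begin{cases}1,&m\text{ odd},\\0,&m\text{ even}.\end{cases}$$

Take $N$ large, and then apply Proposition 1(ii). ∎

**Remark 4.** Let $\gamma_g$ be constant and $\phi\in\mathcal L_2$. By (i) and (1), each $|\tilde\theta_l(t)|$ is non-increasing in $\gamma_g$, at every time $t$, on the range

$$0<\gamma_g\le x_q\Big/\int_0^\infty|\phi|^2\,dt.\tag{16}$$

The constant cannot be enlarged. If the regressor in (ii) vanishes after $T$, the subsequent convergence rate $\gamma\Delta^2(T)$ decreases when the gain is raised slightly.

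### B. Reshaping the gain

Since [1] allows time-varying gains, one may also raise $\gamma_g$ on only part of the horizon. The threshold is then independent of $q$.

**Proposition 5.** Let $\gamma_g\le\gamma_g^+$ pointwise, and mark with $+$ the quantities generated by $\gamma_g^+$. If $G^+\le2I_q$, and in particular if $E^+\le2$, then $\Delta(T)\le\Delta^+(T)$. For every $x>2$ there is an example with $E^+<x$ and $\Delta(T)>\Delta^+(T)$.

*Proof.* We may assume $G>0$. Write $\mathcal D:=I_q-\Phi(T)$ and $\xi:=\mathcal Dv$ for $v\in\mathbb R^q$. Use (5) with $z=1$. Since $\xi=B^*u$ and $BG^{-1}B^*$ is an orthogonal projection,

$$\xi^\top G^{-1}\xi\le\int u^2=v^\top\xi-\tfrac12|\xi|^2.$$

Thus $G\le2I_q$ implies

$$\xi^\top(\mathcal D^{-1}-I_q)\xi\ge0\quad\text{for all }\xi.\tag{17}$$

Along the gains $\gamma_g+s(\gamma_g^+-\gamma_g)$, $0\le s\le1$, variation of constants gives

$$\partial_s\log\Delta(T)=\int_0^T(\gamma_g^+-\gamma_g)\,\phi^\top(\mathcal D_t^{-1}-I_q)\phi\,dt,\qquad\mathcal D_t:=\Phi(t)\mathcal D\Phi^{-1}(t).$$

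Here $\mathcal D_t$ is the matrix $\mathcal D$ of the regressor that runs through $[t,T]$ and then through $[0,t]$. This reordering preserves the Gramian, which is at most $G^+$. By (17), the integrand is non-negative, proving the first claim.

For the second, let $q=2$, $\gamma_g=1$ and $2<T_0<x$. For small $c>0$, put

$$\beta:=c\sqrt{1-c^2},\qquad w(t):=e^{-c^2t}\operatorname{col}(\cos\beta t,\sin\beta t),\qquad\phi:=-\dot w/|\dot w|$$

on $[0,T_0]$. Then $\phi$ is IE, $E=T_0$ and $\dot w=-\phi\phi^\top w$. For $\xi=w(0)-w(T_0)$,

$$\xi^\top(\mathcal D^{-1}-I_2)\xi=\xi^\top w(T_0)=c^2\big(T_0-\tfrac12T_0^2\big)+O(c^4)<0.$$

Append an interval on which $\phi=h:=\xi/|\xi|$, and let $\ell$ be the integral of the gain over it. By the matrix determinant lemma, this multiplies $\Delta$ by

$$1+(1-e^{-\ell})\,h^\top(\mathcal D^{-1}-I_2)h,$$

which decreases strictly with $\ell$. Two small values of $\ell$ give the example. For $q>2$, first excite each of the other coordinate axes for a short time. ∎

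**Remark 5.** These phenomena come from the gradient stage. In the least-squares scheme of [10], with no forgetting and constant gain, the scalar regressor is $\det G/\det(I_q+G)$, which always increases with the gain.

## VI. Examples

### A. The tuning experiment of [1]

In [1, Section VIII-A], $q=4$. With zero initial conditions, the Laplace transform of $\phi$ is

$$\frac{\operatorname{col}(W,\,sW,\,1,\,s)}{(s+10)^2}\,U_p,\qquad W=\frac{2s+1}{s^2+s+2},\qquad U_p=\frac1{s+2}+\frac1{s+1.5}.$$

We have $(1+\omega^2)|U_p(\mathrm i\omega)|^2\le4$ and $\|W\|_2^2=9/4$. Parseval's identity gives

$$\int_0^\infty|\phi|^2\,dt\le4\Big(\frac1{4000}+10^{-4}\cdot\frac94\Big)=1.9\times10^{-3}.$$

By (16), tuning is monotonic for all $\gamma_g\le6000$. The gains used in [1] range from $2500$ to $3800$, so the behavior observed there follows from Proposition 4.

### B. A perfectly conditioned regressor

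Let $\phi=\operatorname{col}(\cos t,\sin t)$ on $[0,2\pi]$ and $\phi=0$ afterwards, with constant $\gamma_g$. Then $G=\pi\gamma_gI_2$. In rotating coordinates the system is time-invariant, and

$$\Delta(2\pi)=(1-e^{2\pi s_+})(1-e^{2\pi s_-}),\qquad s_\pm^2+\gamma_gs_\pm+1=0.$$

The table evaluates this formula and three lower bounds. The last two columns hold for arbitrary later data.

| $\gamma_g$ | $\Delta(2\pi)$ | Bound (13) | Bound (15) | [1, Lemma 3] |
|---|---|---|---|---|
| 0.5 | 0.636 | 0.601 | 0.376 | $5.6\times10^{-3}$ |
| 1 | 0.944 | 0.784 | 0.314 | $1.6\times10^{-3}$ |
| 2 | 0.996 | 0.628 | 0.185 | $4.0\times10^{-4}$ |
| 10 | 0.470 | 0.156 | 0.039 | $1.6\times10^{-5}$ |
| 100 | 0.061 | 0.016 | 0.0039 | $1.6\times10^{-7}$ |

As $\gamma_g\to\infty$, $\Delta(2\pi)\sim2\pi/\gamma_g$, which is asymptotically four times the lower bound (13). The loss of speed at high gain therefore does not require an ill-conditioned Gramian.

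## VII. Conclusions and Future Research

Up to normalization and closure, the gain characteristics of the G+D estimator are exactly those given by admissible sequences. This description yields the best lower constant relating $\Delta$ to $\det G$, the best upper constant in CT, and the exact range of guaranteed monotonic scaling in CT.

Three questions remain open.

- Our constants are optimal for a prescribed profile. The range of $\Delta$ for a prescribed *matrix* $G$ is unknown.
- In CT, a factor $1-e^{-E}$ separates the two estimates of the constant in Proposition 3.
- In adaptive control, the regressor depends on the gain. The bounds of Section IV still hold along each trajectory, but the comparisons of Section V do not apply directly.

## Appendix A. Preliminary Lemmata

The first lemma is the real skew-symmetric form of the converse of interlacing [14]. A proof is included for completeness.

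**Lemma 1.** Let $A$ be a real skew-symmetric operator on $\mathbb R^m$, with $\det(I+zA)=\prod_k(1+\lambda_k^2z^2)$ and $\lambda$ non-negative and non-increasing. Let $1\le r\le m$, and let $\mu$ be non-increasing, with

$$\lambda_k\ge\mu_k\ge\lambda_{k+r}\ \text{ for all }k,\qquad\mu_k=0\ \text{ for }2k>m-r.$$

Then some real subspace $Z$ of codimension $r$ satisfies $\det(I+z[A]_Z)=\prod_k(1+\mu_k^2z^2)$.

*Proof.* First let $r=1$. The monic polynomials

$$P(x):=\det(xI-\mathrm iA),\qquad Q(x):=x^{m-1}\prod_k(1-\mu_k^2/x^2)$$

have weakly interlacing real roots. Hence $Q/P=\sum_\nu c_\nu/(x-\nu)$, summed over the distinct roots of $P$, with $c_\nu\ge0$ and $\sum_\nu c_\nu=1$. Since $Q/P$ is odd, $c_\nu=c_{-\nu}$.

For each root $\nu\ge0$, choose a real unit vector $h_\nu\in\ker(A^2+\nu^2I)$. These kernels are mutually orthogonal and $A$-invariant, and

$$h_\nu^\top(xI-\mathrm iA)^{-1}h_\nu=\frac{x}{x^2-\nu^2}.$$

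Put $h:=\sqrt{c_0}\,h_0+\sum_{\nu>0}\sqrt{2c_\nu}\,h_\nu$, omitting the first term if $P(0)\neq0$. This unit vector satisfies $h^\top(xI-\mathrm iA)^{-1}h=Q/P$. By Cramer's rule, $\det(xI-\mathrm i[A]_{h^\perp})=Q$, so $Z=h^\perp$ works.

For general $r$, put $\lambda_k^{(j)}:=\max\{\mu_k,\lambda_{k+j}\}$ for $0\le j\le r$. Then $\lambda^{(0)}=\lambda$, $\lambda^{(r)}=\mu$, and

$$\lambda^{(j)}_k\ge\lambda^{(j+1)}_k\ge\lambda^{(j)}_{k+1},\qquad\lambda^{(j)}_k=0\ \text{ for }2k>m-j.$$

Apply the first case $r$ times. ∎

The second lemma uses the familiar fact that slowly turning projections approximate parallel transport.

**Lemma 2.** Let $q\ge2$, $R\in SO(q)$ and $|h|=1$. Then $R(I_q-hh^\top)$ is a limit of CT fundamental matrices generated by piecewise constant regressors.

*Proof.* Such limits form a closed semigroup. It contains every projection $P_h:=I_q-hh^\top=\lim_{t\to\infty}e^{-thh^\top}$.

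Let $Q$ be a rotation by an angle $\alpha$ in a plane containing $h$, and let $h'\perp h$ be a unit vector in that plane. The product

$$P_{Qh}\cdots P_{Q^{2/n}h}P_{Q^{1/n}h}P_h$$

annihilates $h$, fixes the orthogonal complement of the plane, and maps $h'$ to $\cos^n(\alpha/n)Qh'$. It therefore tends to $QP_h$.

By concatenation, the semigroup contains $P_h$ followed by parallel transport along any geodesic polygon on the unit sphere starting at $h$. Transport around a geodesic triangle in a great 2-sphere rotates its tangent plane by the enclosed area, and fixes the remaining directions. These rotations generate $SO(h^\perp)$, which is trivial when $q=2$. Finally, $R$ is an element of $SO(h^\perp)$ followed by a plane rotation that takes $h$ to $Rh$ along a geodesic. ∎

## Appendix B. List of Acronyms

| Acronym | Meaning |
|---|---|
| CT, DT | Continuous time, discrete time |
| DREM | Dynamic regressor extension and mixing |
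| GPEBO | Generalized parameter estimation based observer |
| G+D, D+G | GPEBO followed by DREM, and the reverse order |
| IE | Interval exciting |
| KP | Key problem |
| LRE | Linear regression equation |
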